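\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\remarks}{\medskip\noindent\textbf{Remarks:} }

\title{Combs and Chessboards: Exact Limits of the CBD Backdoor Certificate for Shift-Invariant Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The certified backdoor detector (CBD) of Xiang, Xiong and Li is guaranteed to flag a model whose trigger is small and robust to Gaussian noise. We determine how far this guarantee can be improved for shift-invariant image classifiers, when the trigger is additive and its robustness is averaged over cyclic shifts. In this setting the original bound is tight only for a uniform change of color. Among triggers of a given norm that change at most $q$ of the $n$ pixels, where $q$ divides $n$, a periodic comb is the hardest to certify. Among triggers of a given norm and mean color, with $n$ even, a chessboard is the hardest. Both statements are exact at every noise level and detection threshold. Beyond the resulting certified regions, for any threshold above chance, we construct shift-invariant backdoored classifiers on well-separated data that CBD accepts. For a fixed threshold and a fixed robustness above it, the certifiable norm at noise level $\sigma$ grows from $O(\sigma)$ to $\sigma(\sqrt{2\ln(n/q)}+O(1))$, and no trigger shape allows more than $\sigma(\sqrt{2\ln n}+O(1))$. The main tool is a sharp convex-order inequality for sums of correlated lognormal variables. We prove it by reading the Brascamp--Lieb heat flow as a flow of infinitely divisible laws.
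\end{abstract}

\section{Introduction}

A backdoored classifier behaves normally on clean images, but predicts a class chosen by the attacker once a trigger is added \cite{badnet}. Xiang, Xiong and Li \cite{cbd} introduced a detector for such models, CBD, that comes with a guarantee. It adds Gaussian noise of standard deviation $\sigma$ to one clean image per class, and raises an alarm if some class receives more than a fraction $\theta$ of the predictions. Suppose a trigger of $\ell_2$ norm $\Delta$ still works with probability $\pi$ under this noise. They prove that the alarm is raised whenever
\begin{equation}\label{eq:cbd}
\Delta<\sigma\big(\Phi^{-1}(\pi)-\Phi^{-1}(\theta)\big),
\end{equation}
where $\Phi$ is the standard Gaussian CDF. They leave the certification of larger triggers to future work.

Condition \eqref{eq:cbd} is the Neyman--Pearson bound for two Gaussians, and a half-space attains it. It leaves two facts unused, however. One trigger has to work on many images, and convolutional classifiers are designed to be insensitive to shifts. If an invariant classifier responds to a trigger on every shift of an image, then it responds to every shift of the trigger on that one image. Noise then has many ways to activate the backdoor, and how many depends on the \emph{shape} of the trigger.

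The experiments of Xiang et al.\ suggest looking at shape. In the last row of their Table 1, the certified and empirical detection rates nearly agree for a chessboard trigger (85/95, 100/100 and 100/100 percent on three datasets). For a small patch they are far apart (15/90, 65/95 and 25/75), which the authors attribute to its larger norm. But a chessboard also has only two distinct shifts, while a small patch has a hundred or more disjoint ones.

In this paper we find the best possible certificate for CBD over several classes of additive triggers, with $\pi$ averaged over shifts. The detector is unchanged, so its false positive rate is unchanged too. Sec.~\ref{sec:setting} sets up the problem, Sec.~\ref{sec:cert} states the results, and App.~\ref{sec:proofs} contains complete proofs. Our contributions are as follows.
\begin{itemize}
\item We prove that a periodic comb is exactly the hardest trigger to certify among those of a given norm that change at most $q$ of the $n$ pixels, for $q$ dividing $n$ (Thm.~\ref{thm:comb}). This follows from a comparison inequality for lognormal sums that is, to our knowledge, new (Thm.~\ref{thm:lognormal}).
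\item We prove that a chessboard is exactly the hardest among triggers of a given norm and mean color, for even $n$. For zero-mean triggers the optimal certificate has a closed form (Thm.~\ref{thm:chess}).
\item We construct invariant backdoored classifiers, on well-separated data, that show these certificates cannot be enlarged (Thm.~\ref{thm:single}).
\item For fixed $\theta<\pi$ and $n/q\to\infty$, we show that the optimal certified norm is
\[
\sigma\Big(\sqrt{2\ln(n/q)}+\Phi^{-1}\big(\tfrac{\pi-\theta}{1-\theta}\big)+o(1)\Big).
\]
The value for $q=1$ is a ceiling for additive triggers of every shape (Cor.~\ref{cor:radius}). The guarantee extends to sample-dependent triggers on a fixed set of $q$ pixels (Thm.~\ref{thm:mask}).
\end{itemize}

\section{Related Work}

\textbf{Certified Backdoor Defenses} CBD \cite{cbd} adapts the Neyman--Pearson argument of randomized smoothing \cite{cohen}. Related arguments certify training procedures \cite{rab} and the detection of poisoned samples \cite{rpp}. With Gaussian noise, these certificates measure the trigger by its $\ell_2$ norm. Yang et al.\ \cite{checker} arrive at a checkerboard trigger from the separability of clean and poisoned data, which is a different criterion from ours.

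\medskip\noindent\textbf{Smoothing with Additional Information} The closest work on certification is that of Schuchardt and G\"unnemann \cite{invariance}, who obtain tight certificates for invariant point-cloud models by averaging over the group. We use the same principle in Thm.~\ref{thm:single}. In their problem the group moves the input and the perturbation together. Here it moves the trigger alone, and the main question is which trigger is extremal. Mohapatra et al.\ \cite{higher} enlarge certificates by measuring the gradient of the smoothed classifier. The proof of Thm.~\ref{thm:chess} uses their two-sided Neyman--Pearson step, with symmetry taking the place of the measurement.

\medskip\noindent\textbf{Detection of Gaussian Mixtures} Our question reduces to testing pure noise against a randomly shifted signal. For many orthogonal signals the limiting power curve is classical, as is the truncated second moment method used to derive it \cite{ingster}. Addario-Berry et al.\ \cite[Prop.~3.3]{abdl} bound the second moment of the likelihood ratio of a symmetric set system by its value for disjoint sets. Thm.~\ref{thm:lognormal} extends this comparison to every convex function, and hence to the whole power curve. A recent preprint \cite{blocks} determines the detection radius of general signal sets up to constant factors. Identifying an extremal trigger requires a comparison with no loss.

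\medskip\noindent\textbf{Gaussian Comparison Inequalities} Kahane's inequality \cite{kahane} orders two lognormal sums when their covariances are ordered entry by entry. The comonotonic bound \cite{kaas} compares with perfectly correlated terms, which here gives back \eqref{eq:cbd}. The Gaussian Brascamp--Lieb inequality compares with independent terms under a spectral condition, but it applies to products, and so controls only the Laplace transform of the sum. We borrow its heat-flow proof \cite{cll,bcct} and combine it with Thorin's theorem on the lognormal law \cite{thorin}.

\section{Detection Setting}\label{sec:setting}

\subsection{Problem Definition}

\textbf{Threat Model} Pixels are indexed by $G=\mathbb{Z}_{n_1}\times\mathbb{Z}_{n_2}$, and $n=n_1n_2$. An image assigns a color in $\R^C$ to each pixel, without clipping. Each $\tau\in G$ acts on images by a cyclic shift $x\mapsto\tau x$. A classifier is a measurable map $f$ from images to $\{1,\dots,K\}$, with $K\ge2$. It is \emph{invariant} if $f(\tau x)=f(x)$ for all $\tau$ and $x$. A convolutional network with circular padding, unit strides and global pooling is an example. The attacker chooses $f$, a target class $t$ and a trigger $\delta$. Except in Thm.~\ref{thm:mask}, the trigger is additive, as in the certification experiments of \cite{cbd}:
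\[
\delta(x)=x+v,\qquad v\ne0,\qquad r=\|v\|/\sigma .
\]
Norms are Euclidean, $\xi$ is a standard Gaussian image, and $g,g_0,g_1,\dots$ are independent $\mathcal N(0,1)$ variables.

\medskip\noindent\textbf{The Detector} We use the terms of \cite{cbd}. The samplewise local probability vector (SLPV) at $x$ has entries $p_j(x)=\Prob(f(x+\sigma\xi)=j)$. The samplewise trigger robustness (STR) at $x$ is $p_t(\delta(x))$. Given clean images $x_1,\dots,x_K$ with $f(x_k)=k$, the local dominant probability (LDP) is
\[
s(f)=\max_j\frac1K\sum_{k=1}^Kp_j(x_k)\ \ge\ \frac1K .
\]
The conformal rule of CBD raises an alarm exactly when $s(f)>\theta$, where $\theta$ is an order statistic of the LDPs of benign shadow models. We regard $\theta\in(1/K,1)$ as given. As in the guarantee of \cite{cbd}, probabilities are exact and not Monte Carlo estimates.

\medskip\noindent\textbf{Goal} For a class of triggers, we seek the weakest condition on the norm, the robustness and $\theta$ that forces an alarm for every invariant classifier and every choice of clean images.

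\subsection{Overview of the Analysis}

\textbf{Key Intuition} Around a clean image $x$, the region predicted as $t$ must carry large Gaussian mass around each point $x+\tau v$. To avoid the alarm, it must carry little mass around $x$ itself. The attacker is therefore designing a statistical test that separates noise from noise plus a random shift of $v$. This is easier when the shifts of $v$ resemble each other. Sparsity limits their total overlap. We will show that the best use of a limited overlap is to make any two shifts either identical or disjoint.

\subsection{Definitions}

\begin{definition}(\textbf{Shift-Averaged Robustness})\label{def:pi}
The robustness of an additive trigger $v$ on the samples $x_1,\dots,x_K$ is
\[
\pi=\frac1{Kn}\sum_{k=1}^K\sum_{\tau\in G}p_t(x_k+\tau v).
\]
\end{definition}

\remarks If $f$ is invariant, then $p_t(x_k+\tau v)=p_t(\tau^{-1}x_k+v)$. So $\pi$ is the mean STR over the $Kn$ shifted samples, whereas \cite{cbd} uses the minimum STR over the $K$ unshifted ones. A lower bound on the STR over a shift-closed set of clean images bounds both. Our guarantees for additive triggers also hold when $f$ is not invariant. In that case $\pi$ may be much smaller than the STR, since a trigger can be tied to one location \cite{mamf}.

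\begin{definition}(\textbf{Tolerance})
For a random variable $L\ge0$ with mean $1$, let
\[
T(L;\theta)=\inf_{c\ge0}\big\{c\theta+\E(L-c)_+\big\}.
\]
The tolerance of a trigger $v$ is $T_v(\theta)=T(L_v;\theta)$, where
\[
L_v=\frac1n\sum_{\tau\in G}\exp\Big(\frac{\langle\tau v,\xi\rangle}{\sigma}-\frac{r^2}2\Big).
\]
\end{definition}

\remarks $L_v$ is the likelihood ratio of the attacker's testing problem, and $T_v(\theta)$ is the best power at level $\theta$. For nonnegative variables with equal finite means, write $Y\preceq Y'$ if $\E(Y-c)_+\le\E(Y'-c)_+$ for all $c\ge0$. This is the \emph{convex order}. Clearly $L\preceq L'$ implies $T(L;\theta)\le T(L';\theta)$.

\begin{definition}(\textbf{Spread, Combs and Chessboards})
The spread of $v$ is
\[
M(v)=\frac{n\|v\|^2}{\sum_{\tau\in G}\langle v,\tau v\rangle_+}\in[1,n].
\]
An $M$-comb is a trigger with one nonzero, nonnegative color on a subgroup of $G$ of index $M$, and zero elsewhere. A chessboard has one color on a subgroup of index $2$ and one color on its complement.
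\end{definition}

\remarks An $M$-comb exists for every divisor $M$ of $n$. It has $M$ distinct shifts, their supports are disjoint, and its spread is $M$. When both sides of the image are even, the chessboards include the usual pattern.

\section{Optimal Certification}\label{sec:cert}

We first show that the tolerance is exactly the robustness that a trigger can have without being detected.

\begin{theorem}(\textbf{Guarantee and Matching Attack for One Trigger})\label{thm:single}
Fix $v\ne0$, a target $t$ and $\theta\in(1/K,1)$.
\begin{enumerate}
\item[(a)] For every classifier and all samples, $\pi>T_v(\theta)$ implies $s(f)>\theta$.
\item[(b)] Let $\mathcal D$ be a finite, shift-closed set of images with shift-invariant labels, containing all $K$ classes. Suppose that distinct points of $\mathcal D$ are at distance at least $D>2\|v\|$, and put $\eta=|\mathcal D|\,\Phi(r-D/(2\sigma))$. There is an invariant classifier $f$, correct on $\mathcal D$, such that
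\[
f(x+v)=t\quad\text{and}\quad p_t(x+v)\ge T_v(\theta)-\eta\qquad\text{for all }x\in\mathcal D,
\]
and $s(f)\le\theta+\eta$ for every choice of samples from $\mathcal D$.
\item[(c)] If moreover $C\ge2$, there is an invariant classifier $f_0$ that gives both $x$ and $x+v$ the label of $x$, for all $x\in\mathcal D$. Its SLPVs at $x$ and at $x+v$ are within $2\eta$ in total variation of the SLPV of $f$ at $x$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof (sketch)]
Part (a) is the Neyman--Pearson lemma for the mixture. For (b), the classifier subtracts the nearest clean image and applies the optimal test to the residual. For (c), it applies a test of the same size that ignores the trigger.
\end{proof}

\remarks (1) The error $\eta$ can be made arbitrarily small, for example by taking $K$ distant constant images, and $T_v$ is continuous. Applying (b) slightly below $\theta$ gives, for every $\pi_0<T_v(\theta)$, an invariant attack with robustness at least $\pi_0$ that CBD accepts. We therefore call the condition $\pi>\sup_vT_v(\theta)$ the \emph{optimal certificate} for a class of triggers. Only the case of equality is left undecided. (2) By (c), replacing the LDP by another statistic of the SLPVs at clean images cannot help, unless it resolves differences of size $2\eta$. (3) Condition \eqref{eq:cbd} reads $\pi>\Phi(\Phi^{-1}(\theta)+r)$. The tolerance is strictly smaller than this value unless $v$ is a constant image (Lem.~\ref{lem:basic}).

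\medskip
It remains to maximize the tolerance over a class of triggers. This is our main result. Define
\[
L^{(M)}=\frac1M\sum_{j=1}^Me^{rg_j-r^2/2},\qquad T^{\rm comb}_M(r,\theta)=T(L^{(M)};\theta).
\]

\begin{theorem}(\textbf{Combs Are Extremal})\label{thm:comb}
Let $M$ be a positive integer. If $\|v\|=r\sigma$ and $M(v)\ge M$, then
\[
T_v(\theta)\le T^{\rm comb}_M(r,\theta)\qquad\text{for all }\theta .
\]
The hypothesis $M(v)\ge M$ holds in each of the following cases:
\begin{enumerate}
\item[(i)] $v$ changes at most $n/M$ pixels, with arbitrary positions, signs and colors;
\item[(ii)] $v$ is nonnegative and its mean image $\bar v=\frac1n\sum_\tau\tau v$ satisfies $\|\bar v\|^2\le\|v\|^2/M$.
\end{enumerate}
If $M$ divides $n$, an $M$-comb satisfies (i) and (ii) and attains equality. In that case $\pi>T^{\rm comb}_M(r,\theta)$ is the optimal certificate for each of these classes at norm $r\sigma$.
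\end{theorem}

Thm.~\ref{thm:comb} is a special case of the following inequality, which needs no group structure.

\begin{theorem}(\textbf{Convex Order for Lognormal Sums})\label{thm:lognormal}
Let $(X_1,\dots,X_n)$ be a centered Gaussian vector with unit variances and correlations $\rho_{jl}$. Let $\lambda_1,\dots,\lambda_n>0$ have integer sum $M$, and suppose that
\begin{equation}\label{eq:rows}
\sum_{l=1}^n\lambda_l(\rho_{jl})_+\le1\qquad\text{for every }j .
\end{equation}
Then, for every $r>0$,
\[
\sum_{j=1}^n\lambda_je^{rX_j}\ \preceq\ \sum_{j=1}^Me^{rg_j}.
\]
\end{theorem}

\begin{proof}[Proof (sketch)]
Reveal the $X_j$ gradually, as Brownian motions. At each time the conditional law of $e^{rX_j}$ is lognormal, so by Thorin's theorem it has a convolution power of order $\lambda_j$. Convolve these $n$ powers. The resulting random law starts as the law of the right side and ends as a point mass at the left side. Its drift against a convex function is a bilinear form in the L\'evy densities of the $n$ factors. Self-decomposability orders these densities pointwise, and a rearrangement inequality then gives the sign of the drift.
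\end{proof}

\remarks (1) The case $M=1$ is \eqref{eq:cbd}. A $2\times2$ patch on a $32\times32$ image allows $M=256$. (2) If the support of $v$ tiles the image with $M$ translates, case (i) follows from Hoeffding's averaging argument \cite{hoeffding}. In general that argument is unavailable. A support made of one row and one column of a square image has fewer than $2\sqrt n$ pixels, yet meets each of its shifts. (3) Thm.~\ref{thm:lognormal} also gives an exact bound for the combinatorial testing problems of \cite{abdl}. Take any family of $k$-subsets of $d$ coordinates that covers all coordinates equally often, with $k$ dividing $d$. Then \eqref{eq:rows} holds with uniform weights and $M=d/k$. So the Bayes risk $1-\E(L-1)_+$ is at least that of $d/k$ disjoint sets, at every signal strength.

\medskip
Dense triggers of both signs are constrained through their mean color.

\begin{theorem}(\textbf{Chessboards Are Extremal})\label{thm:chess}
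Put $r_0=\|\bar v\|/\sigma$ and $r_1=\|v-\bar v\|/\sigma$. For every $v\ne0$ and every $\theta$,
\[
T_v(\theta)\le T\big(e^{r_0g_0-r^2/2}\cosh(r_1g_1);\,\theta\big).
\]
If $n$ is even, a chessboard with the same norm and mean image attains equality. In particular, for even $n$, the optimal certificate for zero-mean triggers of norm $r\sigma$ is
\begin{equation}\label{eq:zero}
\pi>\Phi(r-z)+\Phi(-r-z),\qquad z=\Phi^{-1}(1-\theta/2).
\end{equation}
\end{theorem}

\begin{proof}[Proof (sketch)]
The mean contributes an independent factor to $L_v$. The shifts of $v-\bar v$ sum to zero, so a linear term can be subtracted from every exponential before Jensen's inequality is applied. The best linear term leaves no loss for a chessboard.
\end{proof}

We next find how the optimal certificate grows with $M$. The bound also covers dense triggers with a flat spectrum. The energy of $v$ at a frequency means the squared modulus of its discrete Fourier coefficient, summed over the channels.

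\begin{theorem}(\textbf{Growth of the Certified Region})\label{thm:large}
Let $M\ge2$, $b=\sqrt{2\ln M}$ and $T^\infty_M(r,\theta)=\theta+(1-\theta)\Phi(r-b)$.
\begin{enumerate}
\item[(a)] If no frequency carries more than a fraction $1/M$ of the energy of $v$, then $T_v(\theta)\le T_M^\infty(r,\theta)+b^{-1/2}$. For integer $M$, the same bound holds for $T_M^{\rm comb}(r,\theta)$.
\item[(b)] If $v$ has at most $M$ distinct shifts and $b\ge1/\theta$, then $T_v(\theta)\ge T^\infty_M(r,\theta)-b^{-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof (sketch)]
For (a), truncate each Gaussian at $b$ and bound the variance by a Hermite expansion. For (b), test whether the normalized correlation with some shift exceeds $b$.
\end{proof}

\begin{corollary}(\textbf{Optimal Radius and Universal Ceiling})\label{cor:radius}
Fix $\theta<\pi<1$ and $\varepsilon>0$, and let
\[
r_M=\sqrt{2\ln M}+\Phi^{-1}\Big(\frac{\pi-\theta}{1-\theta}\Big).
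\]
The following hold for all integers $M\ge M_0(\theta,\pi,\varepsilon)$.
\begin{enumerate}
\item[(a)] If $r\le r_M-\varepsilon$, and $v$ satisfies $M(v)\ge M$ or the spectral condition above, then $T_v(\theta)<\pi$.
\item[(b)] If $r\ge r_M+\varepsilon$ and $v$ has at most $M$ distinct shifts, then $T_v(\theta)>\pi$.
\end{enumerate}
In particular, if $n\ge M_0$, every additive trigger of norm at least $\sigma(r_n+\varepsilon)$ has, on suitable data, an invariant attack with robustness at least $\pi$ that CBD accepts.
\end{corollary}

A pasted patch is not additive, because the change it makes depends on the image. The guarantee extends to this case.

\begin{theorem}(\textbf{Sample-Dependent Triggers on a Fixed Mask})\label{thm:mask}
Let $f$ be invariant and $r>0$. Suppose that for every $x$, the change $\delta(x)-x$ has norm at most $r\sigma$ and is supported on a fixed set $P$ of $q\le n/2$ pixels. Let $\pi$ be the mean STR over the $Kn$ images $\tau x_k$, and put $M=n/q$ and $b=\sqrt{2\ln M}$. Then $\pi>T^\infty_M(r,\theta)+b^{-1/2}$ implies $s(f)>\theta$. If $M$ translates of $P$ partition the pixels, then $\pi>T^{\rm comb}_M(r,\theta)$ suffices.
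\end{theorem}

\section{Numerical Illustration}

We ran no experiments on trained networks. Tab.~\ref{tab:values} evaluates the bounds for $32\times32$ images with $K\ge3$, at $\theta=0.5$ and $\pi=0.9$.

\begin{table}[h]
\centering
\caption{Largest certifiable value of $\|v\|/\sigma$.}\label{tab:values}
\begin{tabular}{lll}
\toprule
Class of additive triggers & Hardest member & Limit\\
\midrule
All triggers (the bound \eqref{eq:cbd}) & constant image & $1.28$\\
Zero mean & chessboard & $1.93$\\
At most $4$ pixels & $256$-comb & between $3.2$ and $3.7$\\
Multiples of any one pattern & & at most $4.6$\\
\bottomrule
\end{tabular}
\end{table}

The first two rows solve \eqref{eq:cbd} and \eqref{eq:zero}. For the third, Lem.~\ref{lem:trunc} with cutoff $3.1$ gives $T^{\rm comb}_{256}(3.2,0.5)<0.89$. Conversely, the test $\max_jg_j>2.8$ has size below $0.49$ and power above $0.9$ at $r=3.7$. The last row uses the maximum test with cutoff $3.3$ and a union bound over $1024$ shifts. Since $r_{256}\approx4.17$, the limit formula of Cor.~\ref{cor:radius} should not be used as a certificate at this image size.

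\section{Conclusion}

For invariant classifiers and additive triggers with shift-averaged robustness, the guarantee of CBD can be enlarged without changing the detector. Combs mark the exact limit for sparse and for nonnegative triggers, and chessboards mark it for triggers of a given mean color, subject to the divisibility conditions above. Our attacks are constructed rather than trained, and they use well-separated data. They do not rule out certificates that exploit the geometry of a dataset or a particular training algorithm. We also leave open whether the exact bound of Thm.~\ref{thm:comb} holds under the spectral condition of Thm.~\ref{thm:large}, where we have proved it only asymptotically.

\appendix

\section{Proof of Theorems}\label{sec:proofs}

\subsection{Proof of Thm.~\ref{thm:single}}

A \emph{test} is a random variable $\phi$ with values in $[0,1]$. For a test that is a function of $\xi$, the Gaussian change of measure gives
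\begin{equation}\label{eq:change}
\E[\phi(\xi)L_v]=\frac1n\sum_\tau\E\,\phi(\xi+\tau v/\sigma).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $0<\theta<1$ and $v\ne0$.
\begin{enumerate}
\item[(i)] Every test with $\E\phi\le\theta$ satisfies $\E[\phi L]\le T(L;\theta)$. The function $T(L;\cdot)$ is continuous on $(0,1)$.
\item[(ii)] There is a shift-invariant set $A$ with $\Prob(\xi\in A)=\theta$ and $\Prob(\xi+\tau v/\sigma\in A)=T_v(\theta)$ for every $\tau$.
\item[(iii)] $T_{av}(\theta)\le T_v(\theta)$ for $0<a\le1$.
\item[(iv)] $T_v(\theta)\le\Phi(\Phi^{-1}(\theta)+r)$, with equality if and only if $v$ is a constant image.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\phi L\le c\phi+(L-c)_+$ for each $c\ge0$. As an infimum of affine functions, $T(L;\cdot)$ is concave, and hence continuous on $(0,1)$.

(ii) $L_v$ is a nonconstant real-analytic function of $\xi$, so its law has no atoms. Choose $c$ so that $A=\{L_v>c\}$ has probability $\theta$. Then
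\[
\E[\mathbf 1_AL_v]=c\theta+\E(L_v-c)_+\ge T_v(\theta),
\]
and (i) gives equality. The set $A$ is invariant because $L_v$ is. So all terms on the right of \eqref{eq:change} are equal for $\phi=\mathbf 1_A$.

(iii) Write $\xi=a\xi'+\sqrt{1-a^2}\,\xi''$ with independent standard Gaussian images. Then $\E[L_v(\xi)\mid\xi']=L_{av}(\xi')$, and Jensen's inequality gives $L_{av}\preceq L_v$.

(iv) Apply the Neyman--Pearson lemma for $\xi$ against $\xi+v/\sigma$ to the set $A$ of (ii). It gives the inequality, with equality only if $A$ is, up to a null set, a half-space with inner normal $v$. Such a half-space is invariant only if $\tau v=v$ for all $\tau$. Conversely, if $v$ is constant, then $A$ is that half-space.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:single}]
(a) Let $\phi(\xi)=\frac1K\sum_k\mathbf 1\{f(x_k+\sigma\xi)=t\}$. Then $\E\phi\le s(f)$, and $\E[\phi L_v]=\pi$ by \eqref{eq:change}. If $s(f)\le\theta$, Lem.~\ref{lem:basic}(i) gives $\pi\le T_v(\theta)$.

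(b) Let $A_t$ be the set from Lem.~\ref{lem:basic}(ii). Split its complement, according to the value of $\|\xi\|$, into invariant sets $A_j$ for $j\ne t$, each of probability $(1-\theta)/(K-1)$. Define a local rule $h_k$ for each class $k$:
\begin{itemize}
\item for $k\ne t$, let $h_k=t$ on $A_t$ and $h_k=k$ elsewhere;
\item let $h_t=j$ on $A_j$, for every $j$.
\end{itemize}
If an image $y$ has a unique nearest point $x\in\mathcal D$, with label $k$, set $f(y)=h_k((y-x)/\sigma)$. On the null set of ties, set $f=t$. Finally, redefine $f$ to be correct on $\mathcal D$ and to equal $t$ on $\{x+\tau v:x\in\mathcal D,\ \tau\in G\}$. These two finite sets are invariant, and they are disjoint because $0<\|v\|<D$. Thus $f$ is invariant, and the last step changes no SLPV.

Let $x\in\mathcal D$ have label $k$, let $w\in\{0,v\}$, and put $y=x+w+\sigma\xi$. Another point $x'\in\mathcal D$ is at least as close to $y$ as $x$ only if $\langle y-x,x'-x\rangle\ge\|x'-x\|^2/2$. This has probability at most $\Phi(r-D/(2\sigma))$. By a union bound, the SLPV at $x+w$ is within $\eta$ in total variation of the law of $h_k(\xi+w/\sigma)$.

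For $w=v$, this gives $p_t(x+v)\ge T_v(\theta)-\eta$. For $w=0$, average the laws of $h_1(\xi),\dots,h_K(\xi)$. Class $t$ receives mass $\theta$. Every other class receives
\[
\frac1K\Big(1-\theta+\frac{1-\theta}{K-1}\Big)=\frac{1-\theta}{K-1}\le\theta .
\]
Hence $s(f)\le\theta+\eta$.

(c) Let $\Pi$ be the orthogonal projection onto the complement of the span of the shifts of $v$. It commutes with shifts, and it is nonzero because $nC>n$. Repeat the construction with sets $A_j^0$ that depend only on $\|\Pi\xi\|$ and have the same probabilities as the $A_j$. In the last step, give both $x$ and $x+\tau v$ the label of $x$. This is consistent because $D>2\|v\|$. The new rules satisfy $h_k^0(\xi+v/\sigma)=h_k^0(\xi)$, and this variable has the law of $h_k(\xi)$. The three SLPVs in the statement are therefore within $\eta$ of the same law.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:lognormal}}

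We use the following published result.

\begin{lemma}(\textbf{Thorin \cite{thorin}; see also \cite{bondesson}})\label{lem:thorin}
For every $a>0$ there is a nonincreasing function $k:(0,\infty)\to[0,\infty)$ such that $Y=e^{ag}$ satisfies
\[
\E e^{\ii\omega Y}=\exp\int_0^\infty(e^{\ii\omega y}-1)\frac{k(y)}y\,dy\quad(\omega\in\R),\qquad\int_0^\infty k(y)\,dy=\E Y .
\]
\end{lemma}

Thorin proved that $Y$ is a generalized gamma convolution, so $k$ is even completely monotone. There is no drift term because the support of $Y$ starts at $0$.

\begin{proof}[Proof of Thm.~\ref{thm:lognormal}]
Write $S=\sum_j\lambda_je^{rX_j}$ and $S^*=\sum_{j\le M}e^{rg_j}$. Both have mean $Me^{r^2/2}$, so it suffices to prove $\E(c-S)_+\le\E(c-S^*)_+$ for $c\ge0$. On $[0,\infty)$, the function $(c-z)_+$ is a uniform limit of functions $\psi\in C_c^\infty(\R)$ with $\psi''\ge0$ on $[0,\infty)$. To obtain them, mollify it and cut it off to the left of $-1$. We fix such a $\psi$ and show that $\E\psi(S)\le\E\psi(S^*)$.

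\medskip\noindent\emph{Step 1: the exponent of one lognormal.} For $u\in[0,1]$ and $x,\omega\in\R$, let
\[
\chi(u,x,\omega)=\E\exp\big(\ii\omega e^{r(x+\sqrt{1-u}\,g)}\big).
\]
This function is continuous. It never vanishes, by Lem.~\ref{lem:thorin} for $u<1$ and by inspection for $u=1$. Its domain is convex, so $\chi=e^{\ell}$ for a unique continuous function $\ell$ that vanishes on $\{\omega=0\}$. Let $k_u$ be the function of Lem.~\ref{lem:thorin} for $a=r\sqrt{1-u}$. Uniqueness of continuous logarithms in $\omega$ gives
\[
\ell(1,x,\omega)=\ii\omega e^{rx},\qquad
\ell(u,x,\omega)=\int_0^\infty\big(e^{\ii\omega e^{rx}y}-1\big)\frac{k_u(y)}y\,dy\quad(u<1).
\]
For $u<1$, the function $\chi$ is smooth in $(u,x)$ and solves $\partial_u\chi+\frac12\partial_x^2\chi=0$. Hence $\ell$ is smooth there and
\begin{equation}\label{eq:hj}
\partial_u\ell+\tfrac12\partial_x^2\ell=-\tfrac12(\partial_x\ell)^2 .
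\end{equation}
Since $k_u$ is integrable, we may differentiate under the integral. After a change of variable,
\begin{equation}\label{eq:grad}
\partial_x\ell(u,x,\omega)=\ii r\omega\int_0^\infty e^{\ii\omega y}\,k_u(ye^{-rx})\,dy,
\qquad|\partial_x\ell|\le r|\omega|e^{rx+r^2/2}.
\end{equation}

\medskip\noindent\emph{Step 2: the flow.} Let $(B_1(u),\dots,B_n(u))$ be a Brownian motion from $0$ with covariance $u\rho$. We may take $X_j=B_j(1)$. Put
\[
H_u(\omega)=\exp\sum_j\lambda_j\,\ell(u,B_j(u),\omega).
\]
For $u<1$ and each realization of $B(u)$, this is the characteristic function of a probability law $\nu_u$ on $[0,\infty)$. It is the driftless infinitely divisible law with L\'evy density $\sum_j\lambda_j\kappa_j(y)/y$, where
\[
\kappa_j(y)=k_u\big(ye^{-rB_j(u)}\big).
\]
In particular $|H_u|\le1$. At the endpoints,
\[
H_0(\omega)=\chi(0,0,\omega)^M=\E e^{\ii\omega S^*},\qquad H_1(\omega)=e^{\ii\omega S}.
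\]
Write $\ell'_j=\partial_x\ell(u,B_j(u),\omega)$ and $Q_{jl}=\lambda_j\mathbf 1\{j=l\}-\lambda_j\lambda_l\rho_{jl}$. It\^o's formula and \eqref{eq:hj} give, for $u<1$,
\[
dH_u=H_u\sum_j\lambda_j\ell'_j\,dB_j-\frac12H_u\sum_{j,l}Q_{jl}\,\ell'_j\ell'_l\,du .
\]
By \eqref{eq:grad}, $\E|\ell'_j|^2\le r^2\omega^2e^{3r^2}$ for all $u<1$. So the stochastic integral has mean zero and the drift is integrable on $[0,1)$. As $H$ is bounded and continuous on $[0,1]$, letting $u\uparrow1$ yields
\begin{equation}\label{eq:ito}
\E e^{\ii\omega S^*}-\E e^{\ii\omega S}=\frac12\int_0^1\E\Big[H_u(\omega)\sum_{j,l}Q_{jl}\,\ell'_j\ell'_l\Big]du .
\end{equation}

\medskip\noindent\emph{Step 3: from characteristic functions to $\psi$.} Write $\psi(z)=\int\check\psi(\omega)e^{\ii\omega z}d\omega$ with $\check\psi$ a Schwartz function. Multiply \eqref{eq:ito} by $\check\psi$ and integrate. Fubini's theorem applies because $\omega^2\check\psi(\omega)$ is integrable. We obtain
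\[
\E\psi(S^*)-\E\psi(S)=\frac12\int_0^1\E J_u\,du,\qquad
J_u=\int\check\psi(\omega)H_u(\omega)\sum_{j,l}Q_{jl}\,\ell'_j\ell'_l\,d\omega .
\]
Fix $u<1$ and a realization of $B(u)$. Substitute $H_u(\omega)=\int e^{\ii\omega z}\nu_u(dz)$ and \eqref{eq:grad}, and use $\psi''(z)=\int(\ii\omega)^2\check\psi(\omega)e^{\ii\omega z}d\omega$. Each $\kappa_j$ is integrable, so
\begin{equation}\label{eq:J}
J_u=r^2\int_{[0,\infty)}\int_0^\infty\!\!\int_0^\infty\psi''(z+y+y')\sum_{j,l}Q_{jl}\,\kappa_j(y)\kappa_l(y')\;dy\,dy'\,\nu_u(dz).
\end{equation}

\medskip\noindent\emph{Step 4: the sign.} Fix $y,y'>0$ and put $\alpha_j=\kappa_j(y)$ and $\beta_j=\kappa_j(y')$. These numbers are nonnegative. Because $k_u$ is nonincreasing, both are nondecreasing functions of $B_j(u)$. Hence $(\alpha_j-\alpha_l)(\beta_j-\beta_l)\ge0$ for all $j,l$. Using this, the symmetry of $\rho$ and then \eqref{eq:rows},
\begin{align*}
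\sum_{j,l}\lambda_j\lambda_l\rho_{jl}\,\alpha_j\beta_l
&\le\sum_{j,l}\lambda_j\lambda_l(\rho_{jl})_+\frac{\alpha_j\beta_l+\alpha_l\beta_j}2\\
&\le\sum_{j,l}\lambda_j\lambda_l(\rho_{jl})_+\frac{\alpha_j\beta_j+\alpha_l\beta_l}2
\ \le\ \sum_j\lambda_j\alpha_j\beta_j .
\end{align*}
This says that $\sum_{j,l}Q_{jl}\alpha_j\beta_l\ge0$. The integrand of \eqref{eq:J} is therefore nonnegative. So $J_u\ge0$, and $\E\psi(S)\le\E\psi(S^*)$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:comb}}

\begin{proof}
Take $X_\tau=\langle\tau v,\xi\rangle/\|v\|$ and $\lambda_\tau=M/n$. Every row sum in \eqref{eq:rows} equals $M/M(v)\le1$. Thm.~\ref{thm:lognormal}, after division by $Me^{r^2/2}$, gives $L_v\preceq L^{(M)}$. This proves the inequality.

In case (i), let $a_p$ be the norm of the color of $v$ at pixel $p$. Two applications of the Cauchy--Schwarz inequality give
\[
\sum_\tau\langle v,\tau v\rangle_+\le\sum_\tau\sum_pa_pa_{p-\tau}=\Big(\sum_pa_p\Big)^2\le\frac nM\|v\|^2 .
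\]
In case (ii), all the inner products are nonnegative, and their sum is $n\langle v,\bar v\rangle=n\|\bar v\|^2\le n\|v\|^2/M$. So $M(v)\ge M$ in both cases.

An $M$-comb is nonnegative and changes $n/M$ pixels. Its $M$ distinct shifts are orthogonal and occur equally often. Hence $\|\bar v\|^2=\|v\|^2/M$, and $L_v$ has the law of $L^{(M)}$. Optimality follows from Thm.~\ref{thm:single}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:chess}}

\begin{proof}
The case $r_1=0$ is an identity, so let $r_1>0$. Put $v^\circ=v-\bar v$ and $X_\tau=\langle\tau v^\circ,\xi\rangle/\|v^\circ\|$. Then $\sum_\tau X_\tau=0$. Every $\tau v^\circ$ is orthogonal to $\bar v$, so
\[
L_v=e^{r_0g_0-r^2/2}F,\qquad F=\frac1n\sum_\tau e^{r_1X_\tau},
\]
with $g_0$ independent of $F$. By conditioning on $g_0$, it suffices to show that $F\preceq\cosh(r_1g)$.

Both variables have mean $e^{r_1^2/2}$. Both are at least $1$, the first by Jensen's inequality. This settles all $c\le1$. For $c>1$, write $c=\cosh(r_1a)$ with $a>0$, and let
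\[
h(x)=e^{r_1x}-c-\frac{\sinh(r_1a)}a\,x .
\]
The function $h$ is strictly convex and vanishes at $\pm a$, so it is positive exactly when $|x|>a$. Since the $X_\tau$ sum to zero, $F-c=\frac1n\sum_\tau h(X_\tau)$. Therefore
\[
\E(F-c)_+\le\E\,h(g)_+=\E\big[h(g)\mathbf 1\{|g|>a\}\big]=\E(\cosh(r_1g)-c)_+ ,
\]
where the last step discards the odd part of $h$.

The shifts of a chessboard are $\bar v+v^\circ$ and $\bar v-v^\circ$, equally often, so for it $F$ has the law of $\cosh(r_1g)$. If also $\bar v=0$, the set in Lem.~\ref{lem:basic}(ii) is $\{|\langle v,\xi\rangle|>z\|v\|\}$. Its probability after a translation by $v/\sigma$ is the right side of \eqref{eq:zero}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:large} and Cor.~\ref{cor:radius}}

\begin{lemma}\label{lem:trunc}
Let $(X_1,\dots,X_n)$ be a centered Gaussian vector with unit variances whose correlation matrix $\rho$ has operator norm at most $n/M$, where $M\ge2$. Let $L=\frac1n\sum_je^{rX_j-r^2/2}$. For every test $\phi$ and every real cutoff $a$,
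\[
\E[\phi L]\le\Phi(a-r)\,\E\phi+\Phi(r-a)+\frac12\sqrt{e^{r^2}\Phi(a-2r)/M}.
\]
For $a=b=\sqrt{2\ln M}$, the last term is at most $b^{-1/2}$.
\end{lemma}

\begin{proof}
For every integer $m\ge1$ we have $n^{-2}\sum_{j,l}\rho_{jl}^m\le1/M$. For $m=1$, apply the operator norm bound to the all-ones vector. For $m\ge2$, use
\[
\sum_{j,l}\rho_{jl}^m\le\operatorname{tr}(\rho^2)\le\frac nM\operatorname{tr}\rho=\frac{n^2}M .
\]
Let $h$ have coefficients $\hat h_m$ in the orthonormal Hermite basis. Then $\operatorname{Cov}(h(X_j),h(X_l))=\sum_{m\ge1}\hat h_m^2\rho_{jl}^m$. So $L'=\frac1n\sum_jh(X_j)$ has variance at most $\E h(g)^2/M$.

Take $h(x)=e^{rx-r^2/2}\mathbf 1\{x\le a\}$. Then $L'\le L$, $\E L'=\Phi(a-r)$ and $\E h(g)^2=e^{r^2}\Phi(a-2r)$. Since $\operatorname{Var}\phi\le1/4$,
\[
\E[\phi L]\le\E[\phi L']+\E[L-L']\le\E\phi\,\E L'+\tfrac12\sqrt{\operatorname{Var}L'}+\Phi(r-a).
\]
Now let $a=b$. We have $2rx-r^2\le0$ for $x\le0$, and $2rx-r^2\le x^2$ for all $x$. The Gaussian density is at most $\frac12e^{-x^2/2}$, and $M=e^{b^2/2}\ge b$. Hence
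\[
\E h(g)^2\le\frac12+\frac12\int_0^be^{x^2/2}dx\le\frac12+\frac12\int_0^be^{bx/2}dx\le\frac{2M}b .
\]
The last term in the statement is thus at most $\frac12\sqrt{2/b}\le b^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:large}]
Let $X_\tau=\langle\tau v,\xi\rangle/\|v\|$.

(a) The correlation matrix of the $X_\tau$ is a convolution operator on $G$. Its eigenvalues are $n$ times the energy fractions of $v$ at the $n$ frequencies, so Lem.~\ref{lem:trunc} applies. Use it with $a=b$ and the indicator of the set in Lem.~\ref{lem:basic}(ii). The claim follows because $\theta\Phi(b-r)+\Phi(r-b)=T_M^\infty(r,\theta)$. The same argument applies to $L^{(M)}$, whose correlation matrix is the $M\times M$ identity.

(b) Let $A=\{\max_\tau X_\tau>b\}$. A union bound over the distinct shifts gives $\Prob(A)\le M\Phi(-b)\le1/b$. By \eqref{eq:change}, $p=\E[\mathbf 1_AL_v]\ge\Phi(r-b)$. The test $\phi=\mathbf 1_A+(\theta-1/b)\mathbf 1_{A^c}$ has mean at most $\theta$. So
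\[
T_v(\theta)\ge p+(1-p)(\theta-1/b)\ge\theta+(1-\theta)\Phi(r-b)-1/b .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:radius}]
The function $T^\infty_M(\cdot,\theta)$ is strictly increasing and equals $\pi$ at $r_M$. Its values at $r_M\pm\varepsilon$ do not depend on $M$. The error terms of Thm.~\ref{thm:large} tend to zero as $M\to\infty$, uniformly in $r$. Both parts follow, using Thm.~\ref{thm:comb} when $M(v)\ge M$. For the last claim, every trigger has at most $n$ distinct shifts. Apply part (b) with $M=n$, and then the first remark after Thm.~\ref{thm:single}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:mask}}

\begin{proof}
Suppose that $s(f)\le\theta$. Fix $k$ and put $w_\tau=(\tau^{-1}\delta(\tau x_k)-x_k)/\sigma$. This vector is supported on $\tau^{-1}P$ and has norm at most $r$. By invariance, the STR at $\tau x_k$ equals $p_t(x_k+\sigma w_\tau)$.

Append one new coordinate for each $\tau$, and use it to extend $w_\tau$ to a vector $\tilde w_\tau$ of norm exactly $r$. Extend $\xi$ to a standard Gaussian vector $\tilde\xi$. The test $\phi_k=\mathbf 1\{f(x_k+\sigma\xi)=t\}$ ignores the new coordinates. With $L_k=\frac1n\sum_\tau e^{\langle\tilde w_\tau,\tilde\xi\rangle-r^2/2}$, we therefore have
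\[
\pi=\frac1K\sum_k\E[\phi_kL_k],\qquad\frac1K\sum_k\E\phi_k\le\theta .
\]
For fixed $k$, each coordinate lies in the support of at most $q$ of the vectors $\tilde w_\tau$. By the Cauchy--Schwarz inequality, $\sum_\tau\langle\tilde w_\tau/r,y\rangle^2\le q\|y\|^2$ for all $y$. So the Gram matrix of the unit vectors $\tilde w_\tau/r$ has operator norm at most $q=n/M$. Applying Lem.~\ref{lem:trunc} and averaging over $k$ gives $\pi\le T_M^\infty(r,\theta)+b^{-1/2}$.

Now suppose that the sets $\gamma P$, for $\gamma$ in a set $\Gamma$ of size $M$, partition the pixels. For each $\tau$, the $M$ vectors $\tilde w_{\tau\gamma^{-1}}$ with $\gamma\in\Gamma$ have disjoint supports. Thus $L_k$ is an average of $n$ random variables, each with the law of $L^{(M)}$, and Jensen's inequality gives $L_k\preceq L^{(M)}$. Hence $\E[\phi_kL_k]\le c\,\E\phi_k+\E(L^{(M)}-c)_+$ for every $c\ge0$. Averaging over $k$ and taking the infimum over $c$ gives $\pi\le T_M^{\rm comb}(r,\theta)$.
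\end{proof}

\end{document}
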